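# Self-Play in General-Sum Markov Games: Square-Root Swap Regret without Communication or Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in episodic general-sum Markov games with unknown transitions and bandit feedback. Each player sees the states, its own actions and its own losses, and nothing else. For this setting, Erez et al. (2023) give dynamics under which every player has swap regret $\widetilde O(T^{8/9})$ after $T$ episodes, subject to a reachability assumption. With shared randomness, learning an equilibrium and then committing to it gives $\widetilde O(T^{2/3})$. The known bounds of order $\sqrt T$ carry a factor exponential in the horizon or in the number of players.

We show that the optimal rate is attainable with polynomial factors. With high probability, our algorithm gives each of $m$ players swap regret $\widetilde O(\sqrt{mS^4A^3H^3T})$, where $S$ is the number of states, $A$ the number of actions per player and $H$ the horizon. It needs no communication, no shared randomness and no reachability assumption. The result is statistical: the algorithm takes exponential time.

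The main tool is an exploration routine that steers toward rarely visited states, yet in expectation plays every policy in exactly a prescribed proportion. We first use it with a public random schedule. We then show that the players can draw the schedule from the observed states, and that their regret stays small while they wait for it.

## 1 Introduction

If every player of a normal-form game runs a bandit algorithm with no swap regret, each has regret $\widetilde O(\sqrt T)$, and the empirical play approaches the set of correlated equilibria (Blum and Mansour, 2007). The players never observe one another, and the bound does not involve the number of joint actions.

This argument fails in Markov games. Against an arbitrary opponent whose actions are hidden, competing with the best Markov policy can cost regret $\Omega(\min\{\sqrt{2^HT},T\})$ (Tian et al., 2021). The lower bound does not apply to *self-play*, where all players follow the same protocol. Erez et al. (2023) obtained the first sublinear guarantees there. Their swap regret is $\widetilde O(T^{3/4})$ when exact action values are supplied. It is $\widetilde O(T^{8/9})$ when the model is unknown and all states are sufficiently reachable. The only evident lower bound is the $\Omega(\sqrt T)$ inherited from bandits.

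Algorithms that find an $\varepsilon$-equilibrium from $\widetilde O(\varepsilon^{-2})$ episodes do not close this gap. They may incur constant regret in each exploratory episode, and executing their output requires shared random bits. Two questions remain.

> *1. Can all players have regret $\widetilde O(\sqrt T)$ during learning, with factors polynomial in the horizon and in the numbers of players, states and individual actions?*
>
> *2. Can they do so without exchanging messages or sharing random bits?*

**Contributions.** We answer both questions positively.

- We give an exploration routine for an unknown Markov decision process (MDP) and a prescribed distribution $x$ over policies (Lemma 3). It returns optimistic loss estimates for all policies, with small bias and small second moment under $x$. Although it adapts to the data, the expected number of times it plays a policy is exactly proportional to that policy's mass under $x$.
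- When the players take turns running this routine on a public random schedule, each has swap regret $\widetilde O(\sqrt{mS^4A^3H^3T})$ with high probability (Theorem 4). We know of no earlier $\sqrt T$ bound with polynomial factors, even with shared randomness.
- We remove the public schedule without changing the order of the bound (Theorem 6). The exponent $1/2$ is optimal.

Our algorithm keeps a weight for every deviation and is not computationally efficient, whereas that of Erez et al. (2023) is. We have not optimized the polynomial factors.

**Related work.** V-learning (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023) learns approximate equilibria with no dependence on the number of joint actions. Daskalakis et al. (2023) learn Markov equilibria, and Cui et al. (2023) and Wang et al. (2023) do so from $\widetilde O(\varepsilon^{-2})$ episodes. These guarantees concern an output policy. Committing to that policy gives the $\widetilde O(T^{2/3})$ regret mentioned above. Centralized model-based methods (Liu et al., 2021) depend polynomially on the number $A^m$ of joint actions.

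Against arbitrary opponents, exponential weights over policies give $\sqrt T$ regret if the opponents reveal their policies (Liu et al., 2022; Zhan et al., 2023). Without such information one can compete with the minimax value (Tian et al., 2021; Liu et al., 2026), which is a weaker benchmark. Like Erez et al. (2023), we consider deviations that depend on the current state and action. Foster et al. (2023) prove computational and statistical lower bounds for self-play against deviations that depend on the whole history.

We use several known tools. The fixed-point reduction for swap regret is due to Stoltz and Lugosi (2007) and Gordon et al. (2008). Our loss estimate is a randomly truncated telescoping sum, as in Rhee and Glynn (2015). Our uncertainty measure follows the $1/n$ bonuses of Ménard et al. (2021). Letting one player explore while the others keep their policies fixed also appears in Wang et al. (2023). Section 4 uses the extractor of von Neumann (1951) and the sparsification argument of Newman (1991).

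## 2 Preliminaries

An episodic Markov game consists of the following.

- There are $m$ players, each with action set $[A]$, where $A\ge2$.
- The state space $\mathcal S$ is the disjoint union of layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. We write $S=|\mathcal S|$. A terminal state follows layer $H$.
- Each state and joint action has an unknown distribution over a loss vector in $[0,1]^m$ and a state of the next layer.

Let $\Pi=[A]^{\mathcal S}$ be the set of deterministic Markov policies. For a profile $\boldsymbol\pi\in\Pi^m$, let $L^i(\boldsymbol\pi)\in[0,H]$ be the expected total loss of player $i$ from $s_1$.

In episode $t\le T$, each player $i$ privately selects $\pi^i_t\in\Pi$, possibly at random. It then observes the visited states and its own losses. The players know $m$, $A$, the layers, $T$, a confidence level $\delta\in(0,1)$, and their own indices.

A *swap* is a map $\phi:\mathcal S\times[A]\to[A]$. It acts on policies by $(\phi\pi)(s)=\phi(s,\pi(s))$. Let $\Phi$ be the set of swaps. The swap regret of player $i$ is
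$$
\mathrm{Reg}^i_t=\max_{\phi\in\Phi}\sum_{t'=1}^t\Big(L^i(\pi^i_{t'},\pi^{-i}_{t'})-L^i(\phi\pi^i_{t'},\pi^{-i}_{t'})\Big).
$$
This is the notion of Erez et al. (2023), evaluated on the policies actually played. It dominates the regret against the best fixed Markov policy. If it is at most $\varepsilon T$ for every player, the empirical distribution of profiles is an $\varepsilon$-correlated equilibrium with respect to $\Phi$.

**Fact 1.** *For every protocol and $T\ge A$, some game has $\mathbb E[\mathrm{Reg}^1_T]=\Omega(\sqrt{AT})$.*

This is the lower bound for Bernoulli bandits (Auer et al., 2002), applied to a one-state game in which only player 1 affects or receives losses.

**Other notation.** For a distribution $x$ and a function $f$ on a finite set, let $\langle x,f\rangle=\mathbb E_x f$ and $\|f\|_x=\langle x,f^2\rangle^{1/2}$. We write $\psi x$ for the image of $x$ under a map $\psi$, and $\mathbb E_n$ for expectation given everything before iteration $n$. Throughout,
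$$
\delta_0=\frac{\delta}{4mS},\qquad \Lambda=\ln\frac{|\Phi|}{\delta_0}=SA\ln A+\ln\frac{4mS}{\delta}.
$$

**Swap-regret subroutine.** Let $\mathcal X$ be a finite set, $\Psi$ a family of maps $\mathcal X\to\mathcal X$, and $\eta>0$. The subroutine $\mathrm{Swap}(\mathcal X,\Psi,\eta)$ starts with weights $\omega_1\equiv1$ on $\Psi$. In iteration $n$ it normalizes $\omega_n$ to a distribution $\mu_n$ and outputs a distribution $x_n$ satisfying
$$
x_n=\sum_{\psi}\mu_n(\psi)\,\psi x_n .
$$
A solution exists because every finite Markov chain has a stationary distribution, and we take the lexicographically smallest one. On receiving a bounded random function $g_n:\mathcal X\to[0,\infty)$, the subroutine sets
$$
\omega_{n+1}(\psi)=\frac{\omega_n(\psi)}{1+\eta\langle\psi x_n,g_n\rangle}.
$$

**Lemma 2.** *With probability at least $1-2\delta_0$, for all $n$ and all $\psi\in\Psi$,*
$$
\sum_{l\le n}\langle x_l-\psi x_l,\mathbb E_l g_l\rangle\le\frac{2\ln(|\Psi|/\delta_0)}{\eta}+\frac{3\eta}{2}\sum_{l\le n}\mathbb E_l\|g_l\|_{x_l}^2 .
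$$

As with implicit exploration (Neu, 2015), only the second moment under the learner's own distribution appears. The proof is in Appendix A.2.

## 3 Base Algorithm: Self-Play on a Public Schedule and Analysis

In this section the players share a random schedule. Let $\Gamma=S^3A^2H$, and let $J$ be the smallest positive integer with $4^J\ge T/(\Gamma\Lambda)$. Set
$$
\iota=\big\lceil\ln\big(4^{J+1}(J+1)S^2A\big)\big\rceil,\qquad \beta=32SH\iota,\qquad N=2^{18}S^2A^2\beta,
$$
$$
k_j=2(J+1)N\,2^j,\qquad \alpha_j=\frac{2^j}{2(J+1)},\qquad \eta=\frac1{JH}\sqrt{\frac{k_0\Lambda}{mT}} .
$$
Note that $k_j\alpha_j=N4^j$ and $k_0=2^{24}(J+1)\iota\Gamma$.

**Block schedule.** Episodes are grouped into blocks. Block $n$ has an *explorer* $I_n$, uniform on $[m]$, and a *depth* $D_n\in\{0,\dots,J\}$ with $\mathbb P(D_n\ge j)=4^{-j}$ for $j\le J$. All these variables are independent. The block lasts $k_0+\dots+k_{D_n}$ episodes. We call $(I_n,D_n)_{n\le T}$ the *schedule*.

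> **Algorithm 1: Block self-play (player $i$)**
>
> Start $\mathrm{Swap}(\Pi,\Phi,\eta)$. For each block $n=1,2,\dots$:
>
> 1. Obtain $x^i_n$ from the subroutine.
> 2. If $I_n\ne i$, draw one policy from $x^i_n$, play it throughout the block, and set $g^i_n=0$.
> 3. If $I_n=i$, run $\mathrm{Explore}(x^i_n,D_n)$ to obtain $\widehat L$, and set $g^i_n=m\widehat L$.
> 4. Pass $g^i_n$ to the subroutine.

Within a block the explorer faces a fixed unknown MDP. We write $z=(s,a)$ for its state-action pairs, $P(\cdot\mid z)$ for its transitions and $c(z)$ for its mean losses. Let $L(\pi)$ be the expected total loss of $\pi$, and let $d_\pi(z)$ be the probability that $\pi$ visits $z$.

> **Algorithm 2: $\mathrm{Explore}(x,D)$**
>
> Set $w_{-1}=w_0\equiv1$ on $\Pi$ and $K_0=\emptyset$. For each stage $j=0,\dots,D$:
>
> 1. Compute $y_j$ by (1).
> 2. Play $k_j$ episodes. In each, draw a fresh $\pi\sim y_j$, and *mark* the episode with probability $\alpha_jx(\pi)w_j(\pi)/y_j(\pi)$.
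> 3. From the marked episodes of this stage, compute the counts $n_j$, the empirical model, and the uncertainty $u_j$ of (2).
> 4. Set $K_{j+1}=K_j\cup\{z:n_j(z)\ge\beta\}$.
> 5. Let $w'=\max\{w_j/4,\min\{w_j,2u_j\}\}$. Set $w_{j+1}=w'$ if $\|w'\|_x\le2^{-j-1}$, and $w_{j+1}=w_j/4$ otherwise.
>
> Return the function $\widehat L$ of (3).

**Tilted sampling.** The weight $w_j(\pi)$ measures how much remains to be learned about $\pi$. Stage $j$ samples from
$$
y_j(\pi)=x(\pi)\Big(1+\alpha_j\big(\rho_j(\pi)-\langle x,\rho_j\rangle\big)\Big),\qquad \rho_j=w_j+(J-j+1)(w_{j-1}-w_j). \tag{1}
$$
The first term of $\rho_j$ favors uncertain policies. The second compensates a policy, at the moment its weight drops, for all the plays it loses from then on. Lemma 8 checks that $y_j$ is a distribution and that the marking probabilities are at most one.

**Empirical model and uncertainty.** Let $n_j(z)$ be the number of marked episodes of stage $j$ that visit $z$. Let $\widehat P_j(\cdot\mid z)$ and $\widehat c_j(z)$ be the corresponding empirical averages. Both are zero if $n_j(z)=0$, so a trajectory of the empirical model stops at such a pair. Put $b_j(z)=\beta/\max\{\beta,n_j(z)\}$. For a policy $\pi$, define $U=0$ at the terminal state and
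$$
U(s)=\min\Big\{1,\ b_j(z)+\big(1+\tfrac1H\big)\widehat P_jU(z)\Big\}\ \text{ with } z=(s,\pi(s)),\qquad u_j(\pi)=U(s_1). \tag{2}
$$
Here $Pf(z)=\sum_{s'}P(s'\mid z)f(s')$, and similarly for $\widehat P_j$.

**Loss estimate.** For a set $K$ of pairs, let $L^K(\pi)$ be the expected loss that $\pi$ collects strictly before its first pair outside $K$. Let $\widehat L^K_j(\pi)$ be the same quantity in the empirical model of stage $j$. The routine returns
$$
\widehat L=\sum_{j=1}^{D}4^j\,\widehat\Delta_j,\qquad \widehat\Delta_j=\widehat L_j^{K_j}-\widehat L_j^{K_{j-1}}\ \ge0. \tag{3}
$$
Both sets in $\widehat\Delta_j$ are fixed before stage $j$ begins.

### 3.1 Main Results for Block Self-Play

**Lemma 3.** *Fix an MDP and a distribution $x$ on $\Pi$, and draw $D$ as in the schedule. Let $\kappa=\sum_{j=0}^J4^{-j}k_j\le2k_0$. Then $\mathrm{Explore}(x,D)$ has the following properties.*

1. *(Neutrality) Each $\pi\in\Pi$ is played exactly $\kappa\,x(\pi)$ times in expectation.*
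2. *(Optimism) $\mathbb E\widehat L(\pi)\le L(\pi)$ for every $\pi\in\Pi$.*
3. *(Bias) $\langle x,L-\mathbb E\widehat L\rangle\le2H2^{-J}$.*
4. *(Second moment) $\mathbb E\|\widehat L\|_x^2\le5J^2H^2$.*

**Theorem 4.** *Suppose all players run Algorithm 1 on a common random schedule. With probability at least $1-\delta$, we have $\mathrm{Reg}^i_t\le R$ for all $i\in[m]$ and $t\le T$, where $R$ depends only on $(m,S,A,H,T,\delta)$ and*
$$
R=O\Big(\ln^2(SAT)\sqrt{mS^3A^2H^3\Lambda T}\Big)=\widetilde O\Big(\sqrt{mS^4A^3H^3T}\Big).
$$

### 3.2 Proof Sketch of Theorem 4

Complete proofs are in Appendix A.

**The tilts cancel.** Whatever the data, $\sum_{j=0}^J\rho_j(\pi)=J+1$ for every $\pi$. Stage $j$ is reached with probability $4^{-j}$, and $4^{-j}k_j\alpha_j$ does not depend on $j$. This gives neutrality in every MDP, hence for every draw of the other players. In expectation, a block therefore looks like $\kappa$ independent plays from $x^1_n\otimes\dots\otimes x^m_n$.

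**The uncertainty halves in each stage.** Let $a(z)$ be the $\|\cdot\|_x$-norm of $\pi\mapsto d_\pi(z)$. Stage $j$ marks about $N4^jx(\pi)w_j(\pi)$ plays of $\pi$, and the weights satisfy $w_j(\pi)\gtrsim d_\pi(z)b_j(z)$. The expected count of $z$ is thus at least of order $N4^ja(z)^2b_j(z)$. Since the count times $b_j(z)$ is at most $\beta$, we get $a(z)b_j(z)\lesssim2^{-j}\sqrt{\beta/N}$.

This bound covers both reasons why a pair may be rare. If all policies reach it with small probability, the longer stages find it. If only a small fraction of the policies reach it, the tilt finds it.

**Both variances are small.** The correction $\widehat\Delta_j$ involves only trajectories that leave $K_{j-1}$, so its norm is $O(H2^{-j})$. It can therefore be sampled with probability $4^{-j}$ at a second-moment cost of $O(H^2)$. Stage $j$ lasts $k_02^j$ episodes, so the same probability keeps the second moment of the block length at $O(Jk_0^2)$. The first fact controls the subroutine through Lemma 2. The second controls the gap between realized regret and its conditional mean.

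## 4 Removing the Public Schedule: A Meta-Algorithm

### 4.1 Algorithm and Main Results

We first reduce the schedule to a short seed.

**Lemma 5.** *There are an integer $B=O(m\ln A+\ln(ST/\delta))$ and a list of $2^B$ schedules, depending only on $m,A,T,\delta$ and the layers, with the following property. In every game with losses in $\{0,1\}$, if Algorithm 1 is run on a uniformly random member of the list, then $\max_{i,\,t\le T}\mathrm{Reg}^i_t\le R+1$ with probability at least $1-3\delta$.*

One list serves all games, so it is a fixed part of the algorithm's description. The players need only agree on $B$ random bits. Let
$$
\eta_0=\sqrt{\frac{S\Lambda}{AHT}},\qquad \gamma=\min\Big\{\frac12,\sqrt{\frac{A(B+\Lambda)}{T}}\Big\}.
$$

> **Algorithm 3: Self-play without shared randomness (player $i$)**
>
> *Warm-up.* For each state $s$, start $\mathrm{Swap}([A],[A]^{[A]},\eta_0)$. Start with an empty seed. While the seed has fewer than $B$ bits, run a round $n$ of two episodes:
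>
> 1. Obtain $p_{n,s}$ from the subroutine at each $s$, and set $q_{n,s}=(1-\gamma)p_{n,s}+\gamma/A$.
> 2. In each of the two episodes, draw a fresh policy with independent coordinates $\pi(s)\sim q_{n,s}$.
> 3. If the first episode visited $(s,a)$ with loss $c$, set $g_{n,s}(a)=c/q_{n,s}(a)$. Set all other entries to zero, and pass $g_{n,s}$ to the subroutine at $s$.
> 4. If the two state sequences differ, append to the seed a bit recording which is lexicographically smaller.
>
> *Main phase.* Run Algorithm 1 from scratch on the schedule indexed by the seed. Replace each observed loss $c$ by a private $\mathrm{Bernoulli}(c)$ variable.
>
> Stop after $T$ episodes in total.

All players see the same states, so they compute the same seed and leave the warm-up together.

**High-level ideas.** The warm-up may never end, for instance when the transitions are deterministic and ignore the actions. This is harmless. If a round is unlikely to yield a bit, then one state sequence is nearly certain. Every action has probability at least $\gamma/A$, so no unilateral deviation is likely to change that sequence either. A deviation then affects only immediate losses, which the subroutines at the individual states control. The error in this reasoning is $O(HA/\gamma)$ per bit collected.

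**Theorem 6.** *Suppose all players run Algorithm 3. In every Markov game, with probability at least $1-4\delta$, every player $i$ satisfies*
$$
\mathrm{Reg}^i_T=O\Big(\ln^2(SAT)\sqrt{mS^3A^2H^3\Lambda T}\Big)=\widetilde O\Big(\sqrt{mS^4A^3H^3T}\Big).
$$

Taking $\delta=1/(4T)$ gives the same bound in expectation. By Fact 1, the dependence on $T$ is optimal up to logarithmic factors. The proof is in Appendix B.

## 5 Conclusion and Open Problems

Self-play in general-sum Markov games admits $\widetilde O(\sqrt T)$ swap regret under bandit feedback, with polynomial factors and without communication or shared randomness. Three questions remain open.

- **Can the rate be attained in polynomial time?** Our algorithm stores exponentially many weights, and Lemma 5 is proved by the probabilistic method.
- **What are the optimal factors?** We do not know the right dependence on $S$, $A$ and $H$, or whether a polynomial dependence on $m$ is necessary.
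- **Can the players be anonymous?** Our players use their indices to take turns exploring.

# Appendix

## A Regret Bound of Block Self-Play

We use three standard inequalities.

**(Ville)** A nonnegative supermartingale that starts at $1$ ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$.

**(Freedman)** Let $Y_n$ be martingale differences with $\theta Y_n\le1$, where $\theta>0$. With probability at least $1-\varepsilon$, for all $n$,
$$
\sum_{l\le n}Y_l\le\theta\sum_{l\le n}\mathbb E_lY_l^2+\frac{\ln(1/\varepsilon)}\theta .
$$
This follows from Ville's inequality and $e^y\le1+y+y^2$ for $y\le1$.

**(Bernstein)** Let $X$ be binomial with mean $\mu$, and let $r\ge1$. With probability at least $1-2e^{-\iota}$,
$$
X\le(1+\tfrac1r)\mu+4r\iota\qquad\text{and}\qquad\mu\le(1+\tfrac1r)X+4r\iota .
$$
This follows from $|X-\mu|\le\sqrt{2\mu\iota}+\iota\le\frac{\mu}{r+1}+\frac{(r+3)\iota}{2}$.

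In the analysis of Algorithm 2, fix the MDP and $x$, and write $\|\cdot\|=\|\cdot\|_x$. We imagine that all stages $0,\dots,J$ are run, and call this the *full run*. The actual run is its truncation at the independent depth $D$. Define
$$
\lambda_j(z)=N4^j\sum_\pi x(\pi)w_j(\pi)d_\pi(z),\qquad \bar b_j(z)=\frac{\beta}{\max\{\beta,\lambda_j(z)\}},\qquad v_j(\pi)=\sum_zd_\pi(z)b_j(z).
$$

### A.1 Construction of Nice Event $\mathcal G$

Let $\mathcal G$ be the event that, for every stage $j$, pair $z$ and $[0,1]$-valued function $f$ on the next layer,
$$
n_j(z)\le\tfrac32\lambda_j(z)+8\iota,\qquad \lambda_j(z)\le\tfrac32n_j(z)+8\iota, \tag{4}
$$
$$
Pf(z)\le(1+\tfrac1H)\widehat P_jf(z)+b_j(z),\qquad \widehat P_jf(z)\le(1+\tfrac1H)Pf(z)+b_j(z). \tag{5}
$$
Since $8\iota\le\beta/2$, (4) implies
$$
b_j\le2\bar b_j\qquad\text{and}\qquad\bar b_j\le2b_j. \tag{6}
$$

**Lemma 7.** $\mathbb P(\mathcal G^c)\le4^{-J}$.

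*Proof.* Condition on the stages before $j$. The episodes of stage $j$ are then i.i.d. Each is marked and visits $z$ with probability $\alpha_j\sum_\pi x(\pi)w_j(\pi)d_\pi(z)$. So $n_j(z)$ is binomial with mean $\lambda_j(z)$, and Bernstein's inequality with $r=2$ gives (4).

Let $\mathcal H_h$ be generated by the earlier stages together with the following data from all episodes of stage $j$: the policies, the marks, the states up to layer $h$, and the losses before layer $h$. For $z$ in layer $h$, the count $n_j(z)$ is $\mathcal H_h$-measurable. Given $\mathcal H_h$, the $n_j(z)$ outcomes observed at $z$ are i.i.d. from the true law.

Apply Bernstein's inequality with $r=H$ to the number of transitions from $z$ to each next state. If $n_j(z)>\beta$, divide by $n_j(z)$, multiply by $f$ and sum over next states. The additive error is at most $4SH\iota/n_j(z)\le b_j(z)$, which gives (5). If $n_j(z)\le\beta$, then $b_j(z)=1$ and (5) is trivial.

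The total failure probability is at most $2(J+1)SA(S+1)e^{-\iota}\le4^{-J}$. ∎

### A.2 Supporting Lemmas

**Lemma 8.** *In every full run, $w_j/4\le w_{j+1}\le w_j$ and $\|w_j\|\le2^{-j}$. Consequently $\lambda_{j+1}\ge\lambda_j$ and $\bar b_{j+1}\le\bar b_j$. Each $y_j$ is a distribution with $y_j\ge\alpha_jxw_j$, and $\sum_{j=0}^J\rho_j\equiv J+1$.*

*Proof.* The bounds on $w_j$ follow by induction from step 5 of Algorithm 2. They show that $4^jw_j$ is nondecreasing, which gives the claims on $\lambda_j$ and $\bar b_j$.

Next, $w_j\le\rho_j\le(J+1)w_{j-1}$. Hence $\alpha_j\langle x,\rho_j\rangle\le\alpha_j(J+1)2^{-j+1}=1$, so $y_j\ge\alpha_jx\rho_j\ge\alpha_jxw_j\ge0$. By (1), $y_j$ has total mass one.

Finally,
$$
\sum_{j=0}^J(J-j+1)(w_{j-1}-w_j)=\sum_{l=0}^J\sum_{j=0}^l(w_{j-1}-w_j)=\sum_{l=0}^J(1-w_l).
$$
Adding $\sum_jw_j$ gives $J+1$. ∎

**Lemma 9.** *On $\mathcal G$, the following hold for every stage $j$ and policy $\pi$.*

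*(a) $\max_zd_\pi(z)b_j(z)\le u_j(\pi)\le3e^2v_j(\pi)$.*

*(b) For any set $K$ of pairs, the probability that $\pi$ visits a pair outside $K$ in the empirical model of stage $j$ is at most $e\big(\sum_{z\notin K}d_\pi(z)+v_j(\pi)\big)$.*

*Proof.* Write $z_s=(s,\pi(s))$.

(a) Fix a pair $z$ in layer $h$. For $s$ in a layer at most $h$, let $f(s)$ be $b_j(z)$ times the true probability that $\pi$ visits $z$ when started at $s$. We show $f\le U$ by backward induction. In layer $h$ we have $f(s)\le b_j(z_s)\le U(s)$. In an earlier layer, (5) and the induction hypothesis give
$$
f(s)=Pf(z_s)\le b_j(z_s)+(1+\tfrac1H)\widehat P_jU(z_s).
$$
Since also $f(s)\le1$, we get $f(s)\le U(s)$. Taking $s=s_1$ proves the lower bound.

For the upper bound, (2) and (5) give $U(s)\le3b_j(z_s)+(1+\frac1H)^2PU(z_s)$. Unroll this over the layers and use $(1+\frac1H)^{2H}\le e^2$.

(b) Let $F(s)$ be the probability in question when started at $s$. Then $F(s)\le\mathbf 1\{z_s\notin K\}+\widehat P_jF(z_s)$. By (5),
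$$
F(s)\le\mathbf 1\{z_s\notin K\}+b_j(z_s)+(1+\tfrac1H)PF(z_s).
$$
Unrolling proves the claim. ∎

**Lemma 10.** *On $\mathcal G$, $\|v_j\|\le2^{-j-8}$ for all $0\le j\le J$.*

*Proof.* We show by induction on $j$ that
$$
w_j(\pi)\ge d_\pi(z)\,\bar b_j(z)\qquad\text{for all }\pi\text{ and }z, \tag{7}
$$
and that (7) implies the stated bound. For $j=0$, (7) holds because $w_0\equiv1$.

Assume (7) for $j$, and let $a(z)^2=\sum_\pi x(\pi)d_\pi(z)^2$. By the definition of $\lambda_j$, we have $\lambda_j(z)\ge N4^ja(z)^2\bar b_j(z)$. Multiplying by $\bar b_j(z)$ and using $\lambda_j\bar b_j\le\beta$ gives
$$
a(z)\bar b_j(z)\le2^{-j}\sqrt{\beta/N}=\frac{2^{-j-9}}{SA}.
$$
By the triangle inequality and (6), $\|v_j\|\le2\sum_za(z)\bar b_j(z)\le2^{-j-8}$.

Lemma 9(a) now gives $\|2u_j\|\le6e^2\,2^{-j-8}\le2^{-j-2}$. So the candidate in step 5 satisfies $\|w'\|\le\|w_j\|/4+\|2u_j\|\le2^{-j-1}$, and it is accepted. By Lemma 9(a) and (6), $2u_j(\pi)\ge d_\pi(z)\bar b_j(z)$. Therefore
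$$
w_{j+1}(\pi)\ge\min\{w_j(\pi),2u_j(\pi)\}\ge d_\pi(z)\bar b_j(z)\ge d_\pi(z)\bar b_{j+1}(z),
$$
which is (7) for $j+1$. ∎

*Proof of Lemma 2.* Let $f_l(\psi)=\langle\psi x_l,g_l\rangle$ and
$$
Y_l=\sum_\psi\mu_l(\psi)\frac{f_l(\psi)}{1+\eta f_l(\psi)}\ge0 .
$$
Iteration $l$ multiplies the total weight by $1-\eta Y_l\le e^{-\eta Y_l}$. Comparing the total weight with the weight of $\psi$ gives
$$
\eta\sum_{l\le n}Y_l\le\ln|\Psi|+\sum_{l\le n}\ln(1+\eta f_l(\psi)). \tag{8}
$$
The product $\prod_{l\le n}(1+\eta f_l(\psi))e^{-\eta\mathbb E_lf_l(\psi)}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta_0$, for all $n$ and $\psi$,
$$
\sum_{l\le n}\ln(1+\eta f_l(\psi))\le\eta\sum_{l\le n}\langle\psi x_l,\mathbb E_lg_l\rangle+\ln\frac{|\Psi|}{\delta_0}. \tag{9}
$$
The fixed-point equation gives $\sum_\psi\mu_l(\psi)f_l(\psi)=\langle x_l,g_l\rangle$. With Jensen's inequality it also gives $\sum_\psi\mu_l(\psi)f_l(\psi)^2\le\|g_l\|_{x_l}^2$. Hence $Y_l\ge\langle x_l,g_l\rangle-\eta\|g_l\|_{x_l}^2$ and $Y_l^2\le\|g_l\|^2_{x_l}$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
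$$
\mathbb E_le^{-\eta Y_l}\le\exp\Big(-\eta\langle x_l,\mathbb E_lg_l\rangle+\tfrac32\eta^2\mathbb E_l\|g_l\|_{x_l}^2\Big).
$$
By Ville's inequality, with probability at least $1-\delta_0$, for all $n$,
$$
\eta\sum_{l\le n}\langle x_l,\mathbb E_lg_l\rangle\le\eta\sum_{l\le n}Y_l+\tfrac32\eta^2\sum_{l\le n}\mathbb E_l\|g_l\|_{x_l}^2+\ln\frac1{\delta_0}. \tag{10}
$$
Chaining (10), (8) and (9) proves the lemma. ∎

### A.3 Proof of Lemma 3

**Neutrality.** The depth is independent of the full run, and $4^{-j}k_j\alpha_j=N$. So the expected number of plays of $\pi$ is
$$
\sum_{j=0}^J4^{-j}k_j\,\mathbb Ey_j(\pi)=x(\pi)\Big(\kappa+N\,\mathbb E\sum_{j=0}^J\big(\rho_j(\pi)-\langle x,\rho_j\rangle\big)\Big).
$$
The last sum is zero in every full run, by Lemma 8.

**Optimism.** By independence of $D$, we have $\mathbb E\widehat L=\sum_{j=1}^J\mathbb E\widehat\Delta_j$. Let $\Delta_j=L^{K_j}-L^{K_{j-1}}$. Writing $z_l=(s_l,\pi(s_l))$,
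$$
\Delta_j(\pi)=\sum_{h=1}^H\ \sum_{s_2,\dots,s_h}\mathbf 1\big\{\{z_1,\dots,z_h\}\subseteq K_j,\ \{z_1,\dots,z_h\}\not\subseteq K_{j-1}\big\}\Big(\prod_{l<h}P(s_{l+1}\mid z_l)\Big)c(z_h).
$$
The same formula with $\widehat P_j$ and $\widehat c_j$ gives $\widehat\Delta_j$. Let $\widetilde\Delta_j$ be given by this formula in the MDP that uses the empirical values where $n_j(z)>0$ and the true values elsewhere. Then
$$
0\le\widehat\Delta_j\le\widetilde\Delta_j\le H,
$$
and $\widehat\Delta_j=\widetilde\Delta_j$ whenever $n_j(z)>0$ for all $z\in K_j$.

In each term of $\widetilde\Delta_j$, the indicator is determined before stage $j$. Given $\mathcal H_l$, defined in the proof of Lemma 7, the factor from layer $l$ has its true value as conditional mean, and all earlier factors are determined. Taking conditional expectations from the last factor to the first gives $\mathbb E\widetilde\Delta_j=\mathbb E\Delta_j$. Since $L^{K_0}=0$,
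$$
\mathbb E\widehat L\le\sum_{j=1}^J\mathbb E\Delta_j=\mathbb EL^{K_J}\le L .
$$

**Bias.** Suppose $\mathcal G$ holds and $z\in K_j$. Then $n_l(z)\ge\beta\ge32\iota$ for some $l<j$. By (4) and Lemma 8, $\lambda_j(z)\ge\lambda_l(z)\ge16\iota$. By (4) again, $n_j(z)>0$. Thus $\widehat\Delta_j=\widetilde\Delta_j$ on $\mathcal G$, and Lemma 7 gives $\mathbb E\widehat\Delta_j\ge\mathbb E\Delta_j-H4^{-J}$.

A pair outside $K_J$ has $b_{J-1}(z)=1$. So
$$
L(\pi)-L^{K_J}(\pi)\le H\sum_{z\notin K_J}d_\pi(z)\le Hv_{J-1}(\pi).
$$
The left side is also at most $H$. Using Lemma 10 on $\mathcal G$ and the bound $H$ on its complement,
$$
\langle x,L-\mathbb E\widehat L\rangle\le H2^{-J-7}+(J+1)H4^{-J}\le2H2^{-J}.
$$

**Second moment.** We claim that $\|\widehat\Delta_j\|\le2H2^{-j}$ on $\mathcal G$. For $j=1$ this holds because $\widehat\Delta_1\le H$.

For $j\ge2$, the value $\widehat\Delta_j(\pi)$ is at most $H$ times the probability that $\pi$ leaves $K_{j-1}$ in the empirical model of stage $j$. A pair outside $K_{j-1}$ has $b_{j-2}(z)=1$, so Lemma 9(b) gives $\widehat\Delta_j\le eH(v_{j-2}+v_j)$. By Lemma 10, $\|\widehat\Delta_j\|\le5eH2^{-j-8}$, which proves the claim.

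Finally, by the Cauchy–Schwarz inequality and the independence of $D$,
$$
\mathbb E\|\widehat L\|^2\le J\sum_{j=1}^J4^{-j}16^j\,\mathbb E\|\widehat\Delta_j\|^2\le J\sum_{j=1}^J4^j\big(4H^24^{-j}+H^24^{-J}\big)\le5J^2H^2. \qquad∎
$$

### A.4 Proof of Theorem 4

If $T<\Gamma\Lambda$, the regret is at most $HT\le H\sqrt{\Gamma\Lambda T}$ and the theorem holds. So assume $T\ge\Gamma\Lambda$. Then
$$
\sqrt{T/(\Gamma\Lambda)}\le2^J\le2\sqrt{T/(\Gamma\Lambda)}. \tag{11}
$$
For the analysis, let the blocks continue past episode $T$. At most $T/k_0$ of them end by episode $T$. Fix a player $i$ and define
$$
L_n(\pi)=\mathbb E_{\pi^{-i}\sim\bigotimes_{i'\ne i}x^{i'}_n}L^i(\pi,\pi^{-i}),\qquad r_n(\phi)=\langle x^i_n-\phi x^i_n,L_n\rangle .
$$

**Regret of the distributions.** Condition on the history before block $n$, on $I_n=i$, and on the other players' draws. Lemma 3 applies to the resulting MDP. Averaging over the draws and over $I_n$ gives
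$$
\mathbb E_ng^i_n\le L_n,\qquad\langle x^i_n,L_n-\mathbb E_ng^i_n\rangle\le2H2^{-J},\qquad\mathbb E_n\|g^i_n\|^2_{x^i_n}\le5mJ^2H^2 .
$$
By Lemma 2, with probability at least $1-2\delta_0$, for all $n\le T/k_0$ and all $\phi$,
$$
\sum_{l\le n}r_l(\phi)\le\frac{2\Lambda}\eta+\frac T{k_0}\Big(\frac{15}2\eta mJ^2H^2+2H2^{-J}\Big). \tag{12}
$$

**Regret of the realized policies.** Let $X_n(\phi)$ be the sum of $L^i(\pi^i_t,\pi^{-i}_t)-L^i(\phi\pi^i_t,\pi^{-i}_t)$ over the episodes $t$ of block $n$.

Neutrality holds whoever the explorer is and whatever the other players draw. So, given the past, each profile $(\pi^1,\dots,\pi^m)$ is played $\kappa\prod_{i'}x^{i'}_n(\pi^{i'})$ times in expectation during block $n$. Therefore
$$
\mathbb E_nX_n(\phi)=\kappa\,r_n(\phi).
$$
The block has at most $2k_02^{D_n}$ episodes, and $\mathbb E4^{D_n}\le J+1$. Hence $|X_n(\phi)|\le2Hk_02^J$ and $\mathbb E_nX_n(\phi)^2\le4H^2k_0^2(J+1)$.

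Apply Freedman's inequality with $\theta=1/(4Hk_02^J)$ and take a union bound over $\phi$. With probability at least $1-\delta_0$, for all $n\le T/k_0$ and all $\phi$,
$$
\sum_{l\le n}\big(X_l(\phi)-\kappa r_l(\phi)\big)\le(J+1)HT2^{-J}+4Hk_02^J\Lambda. \tag{13}
$$

**Putting together.** An unfinished block contributes at most $2Hk_02^J$. Combine this with (12), (13), $\kappa\le2k_0$ and the value of $\eta$. For all $t\le T$,
$$
\mathrm{Reg}^i_t\le19JH\sqrt{mk_0\Lambda T}+(J+5)HT2^{-J}+6Hk_02^J\Lambda .
$$
Now $k_0=2^{24}(J+1)\iota\Gamma$, and both $J$ and $\iota$ are $O(\ln(SAT))$. By (11), each term is $O\big(\ln^2(SAT)\,H\sqrt{m\Gamma\Lambda T}\big)$. The failure probability over all players is at most $3m\delta_0\le\delta$. ∎

## B Regret Bound without Shared Randomness

### B.1 Supporting Lemmas

*Proof of Lemma 5.* A game with binary losses is described by at most $Q=S^2(2A)^m$ probabilities. Let $M=\lceil2QH^2T/\delta\rceil$, and call such a game a *grid game* if all its probabilities are multiples of $1/M$. There are at most $(M+1)^Q$ grid games.

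For a grid game $G$ and a schedule $\sigma$, let $F(G,\sigma)$ be the probability that $\max_{i,\,t\le T}\mathrm{Reg}^i_t>R$ when Algorithm 1 is run on $\sigma$. By Theorem 4, $\mathbb E_\sigma F(G,\sigma)\le\delta$.

Let $B$ be the smallest positive integer with $2^B\ge Q\ln(M+1)/\delta^2$. It has the stated order. Draw $2^B$ independent schedules. By Hoeffding's inequality, the average of $F(G,\cdot)$ over them exceeds $2\delta$ with probability at most $(M+1)^{-2Q}$. By a union bound, some list has average at most $2\delta$ for every grid game. Fix such a list.

Given any game with binary losses, round it to a grid game. This can be done so that each outcome distribution moves by at most $Q/M\le\delta/(2H^2T)$ in total variation. The law of the $T$-episode interaction then moves by at most $\delta$. Each $L^i(\boldsymbol\pi)$ moves by at most $1/(2T)$, so the regret of any fixed sequence of profiles moves by at most $1$. The lemma follows. ∎

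**Lemma 11.** *For each $\xi\in\{0,1\}^B$, the probability that the warm-up finishes with seed $\xi$ is at most $2^{-B}$.*

*Proof.* Given the past, the two state sequences of a round are i.i.d. So the bits $0$ and $1$ are appended with equal probability. Consider the process that equals $2^l$ when the current seed has length $l$ and is a prefix of $\xi$, and equals $0$ otherwise. It is a nonnegative martingale that starts at $1$, and it ends at $2^B$ on the event in question. ∎

**Lemma 12.** *With probability at least $1-\delta$, every player's swap regret over the warm-up episodes is*
$$
O\Big(\sqrt{SAH\Lambda T}+H\sqrt{A(B+\Lambda)T}\Big).
$$

*Proof.* If $T<4A(B+\Lambda)$, the trivial bound $HT$ suffices. Otherwise $\gamma=\sqrt{A(B+\Lambda)/T}$. An unfinished round contributes at most $H$, so consider complete rounds only.

Fix a player and a swap $\phi$, and write $\phi_s=\phi(s,\cdot)$. Given the past, all players use randomized Markov policies in round $n$. Under these policies, define:

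- $d_n(s)$, the probability of visiting $s$;
- $c_{n,s}(a)$, the player's mean immediate loss for action $a$ at $s$;
- $\chi_n$, the probability that the round yields a bit.

*A deviation barely changes the states.* Let $(\tau_1,\dots,\tau_H)$ be a most likely state sequence in round $n$. Its probability is at least the sum of the squared probabilities of all sequences, which is $1-\chi_n$.

Let $\varepsilon_h$ be the probability of moving from $\tau_h$ to a state other than $\tau_{h+1}$. Then $\prod_h(1-\varepsilon_h)\ge1-\chi_n$, so $\sum_h\varepsilon_h\le2\chi_n$ when $\chi_n\le1/2$. Each of the player's actions has probability at least $\gamma/A$. Hence, under any one action, the probability of that move is at most $A\varepsilon_h/\gamma$.

So the sequence $\tau$ has probability at least $1-2A\chi_n/\gamma$, both with and without the swap. This is trivially true when $\chi_n>1/2$ as well. The two laws of the state sequence are therefore within $2A\chi_n/\gamma$ in total variation. The conditional mean of the regret against $\phi$ in one episode of the round is then at most
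$$
\sum_sd_n(s)\langle q_{n,s}-\phi_sq_{n,s},c_{n,s}\rangle+\frac{2HA\chi_n}\gamma\le(1-\gamma)\sum_sd_n(s)\langle p_{n,s}-\phi_sp_{n,s},c_{n,s}\rangle+\gamma H+\frac{2HA\chi_n}\gamma. \tag{14}
$$

*Immediate losses.* We have $\mathbb E_ng_{n,s}=d_n(s)c_{n,s}$. Since $q_{n,s}\ge p_{n,s}/2$, we also have $\mathbb E_n\|g_{n,s}\|^2_{p_{n,s}}\le2Ad_n(s)$. Apply Lemma 2 at every state of every player, noting that $\ln(A^A/\delta_0)\le\Lambda$. With probability at least $1-2mS\delta_0$, for all players and swaps,
$$
\sum_n\sum_sd_n(s)\langle p_{n,s}-\phi_sp_{n,s},c_{n,s}\rangle\le\frac{2S\Lambda}{\eta_0}+3\eta_0AHT=5\sqrt{SAH\Lambda T}.
$$

*Number of bits.* Let $Z_n$ indicate that round $n$ yields a bit. Then $\mathbb E_ne^{-Z_n}\le e^{-\chi_n/2}$, and $\sum_nZ_n\le B$. By Ville's inequality, $\sum_n\chi_n\le2(B+\Lambda)$ with probability at least $1-\delta_0$. On this event, the last two terms of (14) sum over all episodes to $O(H\sqrt{A(B+\Lambda)T})$.

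*Realized regret.* The regret of a round against $\phi$ differs from its conditional mean by at most $4H$. Apply Freedman's inequality with $\theta=\sqrt{\Lambda/T}/(4H)$. With probability at least $1-m\delta_0$, these differences sum to at most $8H\sqrt{\Lambda T}$ for all players and swaps.

Adding the three bounds proves the lemma. The total failure probability is at most $4mS\delta_0=\delta$. ∎

### B.2 Proof of Theorem 6

Replacing losses by private Bernoulli variables gives a game with binary losses and the same functions $L^i$. For a seed $\xi$, let $F(\xi)$ be the probability that a $T$-episode run of Algorithm 1 in this game, on the schedule indexed by $\xi$, has $\max_{i,\,t\le T}\mathrm{Reg}^i_t>R+1$.

Given a warm-up that finishes with seed $\xi$, the main phase is distributed as a prefix of such a run. By Lemmas 11 and 5, the probability that some player's regret over the main phase exceeds $R+1$ is at most
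$$
\sum_{\xi}2^{-B}F(\xi)\le3\delta .
$$
Swap regret is subadditive over the two phases. By Lemma 12, with probability at least $1-4\delta$, every player satisfies
$$
\mathrm{Reg}^i_T\le R+1+O\Big(\sqrt{SAH\Lambda T}+H\sqrt{A(B+\Lambda)T}\Big).
$$
Since $B+\Lambda=O(m\Lambda\ln(SAT))$, the right side is $O\big(\ln^2(SAT)\sqrt{mS^3A^2H^3\Lambda T}\big)$. ∎
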